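\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\musc}{\mu_{\mathsf{sc}}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Prescribed local statistics with no independent entries]{Semicircular law and prescribed local statistics with no independent entries}
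\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The semicircular law is known to hold for matrices with very few independent entries, while the known proofs of GOE local statistics need a large amount of randomness. In this paper, we construct deterministic symmetric $\pm1$ matrices which obey the semicircular law and whose bulk local statistics, averaged over the energy, converge to those of the GOE. Each entry of the $n\times n$ matrix can be computed in time polynomial in $\log n$. The GOE process can be replaced by any computable stationary point process of intensity one. These results follow from an inverse eigenvalue theorem. There is an absolute constant $c>0$ such that, if $1/n\le\Delta\le c$ and the empirical distribution of $n$ real numbers is within Kolmogorov distance $\Delta$ of the semicircular law, then all but $\Delta^cn$ of these numbers are, up to an error $\exp(-\Delta^{-c})$, eigenvalues of one symmetric $\pm1$ matrix of order $n$ divided by $\sqrt n$.
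\end{abstract}

\keywords{Wigner's semicircle law, patterned matrices, local eigenvalue statistics, derandomization, inverse eigenvalue problem}

\maketitle

\section{Introduction}
A symmetric $n\times n$ matrix with independent random signs on and above the diagonal obeys two universal laws. After division by $\sqrt n$, its eigenvalues follow the semicircular law $\musc$ of Wigner \cite{Wig}, which has the density
\begin{equation}\label{eq:sc}
\rho(x)=\begin{cases}\frac1{2\pi}\sqrt{4-x^2}&\text{when } |x|\le2,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
On the scale $1/n$ of the spacings, they follow the point process $\Sine_1$ of the Gaussian orthogonal ensemble (GOE); see \cite{TV,LSY} for this result and its history.

Patterned matrices such as the Toeplitz and Hankel matrices have only $O(n)$ independent entries, and their limits have unbounded support \cite{Bos}. Bose asked whether the small number of variables is responsible for this. Banerjee and Talukdar \cite{BT} showed that it is not: $n$ variables, placed according to $n$ independent uniform permutations, again give the semicircular law. They concluded that the spectrum is governed by the pattern of the repetitions. However, their pattern takes about $n^2\log n$ random bits to generate, and their theorem concerns only the global law. This leads to two questions. Can a pattern which is written down explicitly produce the GOE local statistics by itself? More generally, how much of the spectrum can a pattern dictate?

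On the global scale, randomness is known to be unnecessary. One may use matrices built from codes \cite{SXT}, or from Kloosterman sums \cite{Kat}. On the local scale, the GOE statistics have been proved for several models with restricted randomness. These include matrices generated by the doubling map from a random starting point \cite{AL}, one-parameter deformations of a typical Wigner matrix \cite{CES} and, in a recent preprint, random regular graphs of fixed degree \cite{Ope}. All of these results concern a typical sample of a random object. To the best of our knowledge, the literature contains no deterministic polynomial time construction of $\pm1$ matrices or graphs with GOE statistics. Concerning the second question, every single totally real algebraic integer is an eigenvalue of a graph \cite{BEG,Sal}, but these constructions do not prescribe most of the spectrum at once.

We answer both questions. Theorem~\ref{thm:inverse} says that any sequence which is close enough to the semicircular law in Kolmogorov distance is, apart from a small fraction of its terms, very close to the spectrum of a $\pm1$ matrix. If the distance is at most $n^{-a}$, the error is at most $\exp(-n^{b})$ for some $b=b(a)>0$. Corollary~\ref{cor:local} gives deterministic matrices with GOE statistics whose entries are computable in time polynomial in $\log n$. It equally gives real symmetric $\pm1$ matrices with GUE, Poisson or lattice statistics. By Corollary~\ref{cor:two}, the same holds for graphs and for patterned matrices with two independent entries.

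Since the matrices are deterministic, their local statistics are understood as averages over the energy. We have no control on the exceptional eigenvalues, which include the extreme ones, so we claim nothing at the edge. The matrices are designed to have the given spectrum, and our results say nothing about naturally occurring deterministic matrices.

The proof has two parts. First, we pack many small weighted signed graphs into one large $\pm1$ matrix without changing their eigenvalues. This uses lines and Hadamard matrices in the manner of Goethals and Seidel \cite{GS}; see also \cite{FMT}. Next, we tune almost all eigenvalues of a graph with $N$ vertices by attaching $o(N)$ weakly coupled vertices to it. The use of auxiliary states to generate an effective perturbation is familiar from the gadgets of \cite{KKR}. The couplings are chosen with the derandomized matrix Chernoff bound of \cite{AW,WX}.

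\section{The model}\label{sec:model}
A \emph{sign matrix} is a symmetric matrix with entries $\pm1$. We build large sign matrices from smaller matrices in which zeros and weights are allowed. Fix an integer $N$, a finite set $V$ of vertices, and weights $\varepsilon_v\in\{1,\frac12,\frac14,\ldots\}$ for $v\in V$. A \emph{template} is a symmetric matrix $H$ of the form
\begin{equation}\label{eq:template}
H_{uv}=\sigma_{uv}\sqrt{\varepsilon_u\varepsilon_v/N},\qquad \sigma_{uv}\in\{0,\pm1\},\qquad\sigma_{vv}=0.
\end{equation}

Let $k\ge|V|$ be a power of two such that $h_v:=k\varepsilon_v\ge2$ for all $v$. Identify the field $\bbF_k$ with $\{0,\ldots,k-1\}$ through binary expansions, and give the vertices distinct slopes $s_v\in\bbF_k$. A \emph{$v$-cell} is a set of the form
\[
\{(x,s_vx+b): jh_v\le x<(j+1)h_v\}\subseteq\bbF_k^2 .
\]
The $v$-cells partition the plane. For $u\ne v$, a $u$-cell and a $v$-cell have at most one common point. Number the points of each $v$-cell by $0,\ldots,h_v-1$ in the order of $x$. Call a point \emph{free} if its number is nonzero for every $v$. At most $k^2\sum_v1/h_v$ points are not free.

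Suppose the point $z$ has number $j$ in its $v$-cell $C$. Let $f_{v,z}$ be the vector supported on $\{v\}\times C$ which is given there by column $j$ of the Sylvester--Hadamard matrix of order $h_v$. Column $0$ of this matrix is constant, and the other columns have sum zero.

Now, suppose we have a set $\cZ$ of free points and a template $H(z)$, with signs $\sigma_{uv}(z)$, for each $z\in\cZ$. For $n\ge|V|k^2$, define a sign matrix $S$ indexed by $V\times\bbF_k^2$ and $n-|V|k^2$ further indices as follows. If a $u$-cell $C$ and a $v$-cell $C'$ meet at $z\in\cZ$ and $\sigma_{uv}(z)\ne0$, then the block of $S$ with rows $\{u\}\times C$ and columns $\{v\}\times C'$ is
\[
\sigma_{uv}(z)\,f_{u,z}f_{v,z}^\top .
\]
All other entries of $S$, including the diagonal ones, are $+1$. For $z\in\cZ$, the vector $f_{v,z}$ is annihilated by the constant blocks and by the blocks coming from the other points of its cell. So,
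\begin{equation}\label{eq:lift}
S\,\frac{f_{v,z}}{\sqrt{h_v}}=\sum_u\sigma_{uv}(z)\sqrt{h_uh_v}\,\frac{f_{u,z}}{\sqrt{h_u}}=k\sqrt N\sum_uH_{uv}(z)\frac{f_{u,z}}{\sqrt{h_u}}.
\end{equation}
Thus $S$ has an invariant subspace, orthogonal to the all-ones vector, on which it acts as the direct sum of the matrices $k\sqrt N H(z)$. Note that each entry of $S$ depends on at most one template.

\section{Preliminaries}
In this section, we fix the notions of convergence and recall the facts which we shall use. The \emph{empirical spectral distribution} (ESD) of a symmetric matrix is the uniform measure on its eigenvalues. The \emph{Kolmogorov distance} $\dK$ between two measures is the uniform distance between their distribution functions. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. Point configurations may have multiple points and carry the vague topology.

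\begin{definition}[Local statistics]
Let $A_n$ be $n\times n$ symmetric matrices with eigenvalues $\lambda_i(A_n)$, and let $\Xi$ be a point process on $\bbR$. We say that $A_n$ has \emph{local statistics} $\Xi$ if, for $E$ uniform on any fixed nondegenerate compact subinterval of $(-2,2)$, the point process
\[
\sum_{i=1}^n\delta_{n\rho(E)(\lambda_i(A_n)-E)}
\]
converges in distribution to $\Xi$.
\end{definition}

We call $\Xi$ \emph{computable} if some algorithm computes, to any requested accuracy, the probability that given disjoint rational intervals contain given numbers of points. No bound on its running time is required. The Poisson process and the uniformly shifted lattice are computable. So are the bulk limits $\Sine_1,\Sine_2,\Sine_4$ of the Gaussian ensembles, by inclusion--exclusion from their explicit correlation functions \cite{AGZ}.

We need one explicit matrix to start from.

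\begin{lemma}\label{lem:base}
For every large $x$, one can construct in time $x^{O(1)}$ a symmetric $\{0,\pm1\}$ matrix $T$ with zero diagonal, of order $N\in[x-x^{19/20},x]$, such that the ESD of $T/\sqrt N$ is within Kolmogorov distance $O(N^{-1/5})$ of $\musc$.
\end{lemma}
\begin{proof}
Take a power of two $q\asymp x^{4/5}$. For $a,b\in\bbF_q$, put $K_{ab}=(-1)^{\operatorname{tr}(1/(a+b))}$ if $a\neq b$ and $K_{aa}=0$, where $\operatorname{tr}$ is the trace to $\bbF_2$. The eigenvalues of $K$ are the Kloosterman sums $\sum_{y\ne0}(-1)^{\operatorname{tr}(1/y+ty)}$, $t\in\bbF_q$. By the theorem of Katz \cite{Kat}, in the quantitative form of Niederreiter \cite{Nie}, the empirical distribution of these sums divided by $\sqrt q$ is within $O(q^{-1/4})$ of $\musc$ in $\dK$.

For large $y$ there is a prime in $[y-y^{2/3},y]$ \cite{Ing}. Let $p$ be such a prime for $y=x/q$. The matrix of Legendre symbols $Q_{ab}=\left(\frac{a+b}p\right)$ is symmetric and satisfies $Q^2=pI-\mathbf 1\mathbf 1^\top$. So, all but one of its eigenvalues are $\pm\sqrt p$. Since $\musc$ is symmetric, $T=K\otimes Q$ works.
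\end{proof}

Finally, recall that evaluating a uniform polynomial of degree less than $\ell$ at the points of a finite field gives $\ell$-wise independent uniform variables \cite{ABI}. For even $\ell$, centered $\ell$-wise independent variables $\zeta_b$ bounded by $2$ satisfy
\begin{equation}\label{eq:moment}
\bbE\Big|\sum_bu_b\zeta_b\Big|^\ell\le C_\ell|u|^\ell ,
\end{equation}
because this moment is the same as for independent variables.

\section{Main results}
Our main result is the following.

\begin{theorem}[Prescribing the spectrum]\label{thm:inverse}
There is an absolute constant $c>0$ with the following property. Suppose that $1/n\le\Delta\le c$, and that $\mu_1\ge\cdots\ge\mu_n$ are real numbers with
\[
\dK\Big(\frac1n\sum_{i=1}^n\delta_{\mu_i},\,\musc\Big)\le\Delta .
\]
Then there are a sign matrix $S$ of order $n$, a set $\cI\subseteq[n]$ with $|\cI|\ge(1-\Delta^c)n$, and orthonormal eigenvectors of $S/\sqrt n$ indexed by $\cI$, whose eigenvalues $\lambda_i$ satisfy
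\[
|\lambda_i-\mu_i|\le\exp(-\Delta^{-c})\qquad\text{for all } i\in\cI .
\]
These eigenvectors are orthogonal to the all-ones vector, and the diagonal entries of $S$ are $+1$. Moreover, given $n$, a rational value of $\Delta$ and query access to the digits of the $\mu_i$, a deterministic algorithm computes any given entry of $S$ in time $(\Delta^{-1}\log n)^{O(1)}$.
\end{theorem}

Already for $\Delta=(\log n)^{-2/c}$, the error is much smaller than the spacing of the eigenvalues. This leads to the following corollary.

\begin{corollary}[Local statistics without randomness]\label{cor:local}
Let $\Xi$ be a stationary point process on $\bbR$ of intensity one. There are deterministic sign matrices $S_n$ of order $n$ such that the ESD of $S_n/\sqrt n$ converges to $\musc$ and $S_n/\sqrt n$ has local statistics $\Xi$. If $\Xi$ is computable, and in particular if $\Xi=\Sine_1$, they can be chosen so that $(S_n)_{ij}$ is computable from $(n,i,j)$ in deterministic time $(\log n)^{O(1)}$.
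\end{corollary}

\begin{corollary}[Two independent entries]\label{cor:two}
Let $S_n$ be the matrices constructed for Corollary~\ref{cor:local}. Let $X_n$ be the patterned matrix obtained by replacing each $+1$ by $\xi_1$ and each $-1$ by $\xi_2$. For every pair of real values $\xi_1\ne\xi_2$, the matrices $2X_n/((\xi_1-\xi_2)\sqrt n)$ have limiting ESD $\musc$ and local statistics $\Xi$. For $(\xi_1,\xi_2)=(0,1)$, the matrices $X_n$ are adjacency matrices of simple graphs.
\end{corollary}

\begin{remark}
Some exceptional indices are necessary in Theorem~\ref{thm:inverse}, since the squares of the eigenvalues of $S/\sqrt n$ sum exactly to $n$. Also, for $\Delta=1/n$, the error $\exp(-n^c)$ cannot be replaced by $e^{-3n}$. To see this, choose the $\mu_i$ independently and uniformly in the $n$ consecutive intervals of $\musc$-measure $1/n$. For a fixed $S$, the probability that half of them are within $e^{-3n}$ of the spectrum is at most $2^n(2n^2e^{-3n})^{n/2}$. There are only $2^{n(n+1)/2}$ sign matrices, so with high probability none of them works.
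\end{remark}

The theorem and both corollaries are proved in Section~\ref{sec:proofs}. We have not tried to optimize the exponents.

\section{Proofs}\label{sec:proofs}
Throughout, $N$ and $T$ are as in Lemma~\ref{lem:base}, $N$ is large, and $C$ denotes absolute constants. Put
\[
\delta:=10^{-4},\qquad\kappa:=N^{-\delta},\qquad R:=\lfloor N^{1-10\delta}\rfloor .
\]
To \emph{find} an object means to compute it deterministically in time $N^{O(1)}$. We describe the algorithms in exact arithmetic and discuss rounding errors after Proposition~\ref{prop:tune}.

\subsection{Choosing the couplings}
For a finite list $\cD$ of vectors, $\bbE_\cD$ denotes the average over $w\in\cD$.

\begin{lemma}\label{lem:list}
Let $M$ be a symmetric matrix of order $d\le N$ with $\|M\|\le1$, and let $\mathcal U$ be a set of at most $N^5$ vectors in $\bbR^d$. One can find a list $\cD$ of vectors in $\{0,\pm1\}^d$ such that $|\langle w,u\rangle|\le N^\delta|u|$ for all $w\in\cD$, $u\in\mathcal U$, and
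\[
\big\|\bbE_\cD\, ww^\top-\tfrac12I-N^{-\delta}M\big\|\le N^{-2}.
\]
\end{lemma}
\begin{proof}
Fix a large even constant $\ell$. Let $\xi$ be a vector of $\ell$-wise independent signs, and put
\[
g:=N^{-\delta/2}(I+M)^{1/2}\xi,\qquad s_b:=\tfrac12+N^{-\delta}M_{bb}.
\]
If $\max_b|g_b|\le\frac14$, let $w_b$ take the values $\pm1$ with conditional probabilities $(s_b\pm g_b)/2$, and the value $0$ otherwise. We realize these probabilities up to $N^{-10}$ with a second $\ell$-wise independent family. The whole sample space has size $N^{O(1)}$.

Apply \eqref{eq:moment} to $\xi$ and, conditionally on $\xi$, to $w-\bbE[w\,|\,\xi]$. If $\ell$ is large enough, then with probability at least $1-N^{-10}$ we have $\max_b|g_b|\le\frac14$ and $|\langle w,u\rangle|\le N^\delta|u|$ for all $u\in\mathcal U$. Let $\cD$ consist of these outcomes. Up to errors $O(N^{-4})$, we get $\bbE_\cD w_b^2=s_b$ and $\bbE_\cD w_aw_b=\bbE g_ag_b=N^{-\delta}M_{ab}$ for $a\ne b$.
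\end{proof}

The next lemma is the method of \cite{AW,WX}. We include the proof for the form that we need.

\begin{lemma}\label{lem:select}
Let $\cD$ be a list of size $N^{O(1)}$. Let $F_j$, $j\le N^4$, be given functions from $\cD$ to symmetric matrices of order at most $2N$, with $\|F_j(w)\|\le L_j$ and $\|\bbE_\cD F_j^2\|\le\sigma_j^2$. One can find $w_1,\ldots,w_R\in\cD$ such that, for all $j$,
\[
\Big\|\frac1R\sum_{r=1}^RF_j(w_r)-\bbE_\cD F_j\Big\|\le C\log N\Big(\frac{\sigma_j}{\sqrt R}+\frac{L_j}R\Big).
\]
\end{lemma}
\begin{proof}
Put $Y_j=F_j-\bbE_\cD F_j$ and $t_j=\min\{1/(\sigma_j\sqrt R),1/(2L_j)\}$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\|\bbE_\cD e^{\pm t_jY_j}\|\le e^{t_j^2\sigma_j^2}$. Consider
\[
\Phi_s:=\sum_{j,\pm}e^{-st_j^2\sigma_j^2}\Tr\exp\Big(\pm t_j\sum_{r\le s}Y_j(w_r)\Big).
\]
By the Golden--Thompson inequality, the average of $\Phi_{s+1}$ over $w_{s+1}\in\cD$ is at most $\Phi_s$. Choosing a minimizer at each step gives $\Phi_R\le\Phi_0\le4N^5$. Hence $\|\sum_rY_j(w_r)\|\le Ct_j^{-1}\log N$.
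\end{proof}

\begin{lemma}\label{lem:round}
Let $M$ be as in Lemma~\ref{lem:list}, and suppose we are given at most $N^3$ matrices $\Gamma$ with $d$ columns and at most $2N$ rows. One can find $w_1,\ldots,w_R\in\{0,\pm1\}^d$ such that
\begin{equation}\label{eq:Z}
\frac1R\sum_{r=1}^Rw_rw_r^\top=\frac12I+N^{-\delta}M+Z,
\end{equation}
where $\|Z\|\le CN^{13\delta}$ and, for each of the given $\Gamma$,
\begin{equation}\label{eq:round}
\|\Gamma Z\Gamma^\top\|\le N^{3\delta}\Big(\frac{\|\Gamma\|\,\|\Gamma\|_F}{\sqrt R}+\frac{\|\Gamma\|_F^2}R\Big).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:list} to the rows of all the $\Gamma$. Then apply Lemma~\ref{lem:select} to the functions $F(w)=\Gamma ww^\top\Gamma^\top$, with $L=N^{2\delta}\|\Gamma\|_F^2$ and $\sigma^2=L\|\Gamma\|^2$. The bound on $\|Z\|$ follows by including $\Gamma=I$.
\end{proof}

\subsection{Moving the eigenvalues}
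We start with the template $T/\sqrt N$, whose $N$ \emph{base} vertices have weight one. We repeatedly attach new vertices, that is, we replace $H$ by
\[
H'=\begin{pmatrix}H&B\\B^\top&0\end{pmatrix}.
\]
By taking the Schur complement, one sees that $E\neq0$ is an eigenvalue of $H'$ if and only if
\begin{equation}\label{eq:schur}
H-E+E^{-1}BB^\top
\end{equation}
is singular. For $E>0$, the number of eigenvalues of $H'$ above $E$ is the number of positive eigenvalues of \eqref{eq:schur}. For $E<0$, the number below $E$ is the number of its negative eigenvalues.

Define the quantiles $\gamma_i$ by $\musc([\gamma_i,2])=i/N$, and put
\[
I_j:=\{i\in[N]:(j+1)\kappa\le|\gamma_i|\le2-(j+1)\kappa\}.
\]
For $i\in I_0$, we write $\lambda_i(H)$ for the $i$-th largest eigenvalue of $H$ if $\gamma_i>0$, and for the $(N+1-i)$-th smallest if $\gamma_i<0$. Let $P$ be the coordinate projection on the base vertices. Fix a power of two $\vartheta\in(\frac12N^{-1/30},N^{-1/30}]$. Fix $\tau_0\in[N^{-1/6},2N^{-1/6})$ such that $2N\tau_0/R$ is a power of two, and put $\tau_j:=\tau_0\vartheta^j$.

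Step $j$ pushes an eigenvalue near $y$ outwards by about $\tau_j/y$, and we can adjust this push by a small relative amount. So, for targets $y_i$, we shall maintain the condition
\begin{equation}\label{eq:Pj}
\Big|\lambda_i(H)-\Big(y_i-\frac{\tau_j}{y_i}\Big)\Big|\le N^{-3\delta}\tau_j\qquad\text{for } i\in I_j. \tag{$\mathrm C_j$}
\end{equation}

\begin{lemma}\label{lem:step}
Let $j\le10^4$. Suppose that $|y_i-\gamma_i|\le N^{-1/7}$ for $i\in I_j$, and that $y_i-y_l\ge(l-i)/(2N)$ for $i<l$ in $I_j$. Let $H$ be a template of order at most $2N$ which satisfies $(\mathrm C_j)$ and
\begin{equation}\label{eq:weak}
\|(I-P)H\|\le N^{-1/14}.
\end{equation}
Then one can find a template $H'$, obtained by attaching $R$ vertices of weight $2N\tau_j/R$ to the base vertices, which satisfies $(\mathrm C_{j+1})$ with half of the allowed error. Moreover, $\|B\|\le N^{7\delta}\sqrt{\tau_j}$.
\end{lemma}
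\begin{proof}
Write $\tau=\tau_j$, $\lambda_i=\lambda_i(H)$, $\nu_i=y_i-\tau_{j+1}/y_i$ and $\eta=N^{-1/20}\tau$. Let $u_i$, $i\in I_j$, be orthonormal eigenvectors for the $\lambda_i$, and let $\Pi$ be the projection on their span. Since $|\lambda_i|\ge\kappa/2$, condition \eqref{eq:weak} gives
\begin{equation}\label{eq:PPi}
\|(I-P)\Pi\|\le2N^{-1/14}/\kappa .
\end{equation}
Define
\[
d_i:=\nu_i(\nu_i-\lambda_i)-\tau,\qquad D:=\sum_{i\in I_j}d_iu_iu_i^\top .
\]
By $(\mathrm C_j)$, we have $\nu_i-\lambda_i=\tau/y_i+O(N^{-3\delta}\tau)$, and so $\|D\|\le CN^{-3\delta}\tau$. Thus $M:=N^\delta PDP/(2\tau)$ has norm at most one. We attach the new vertices with the signs $w_1,\ldots,w_R$ given by Lemma~\ref{lem:round} for this $M$ and for matrices $\Gamma$ specified below. By \eqref{eq:template} and \eqref{eq:Z},
\[
BB^\top=\tau P+PDP+2\tau Z,
\]
where $Z$ is extended by zero outside the base. This proves the bound on $\|B\|$.

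We test the counting function of $H'$ at the energies $E=\nu_i\pm2\eta$, $i\in I_{j+1}$. The matrix \eqref{eq:schur} equals $A+Y$, where
\[
A:=H-E+E^{-1}(\tau I+D),\qquad Y:=E^{-1}\big(-\tau(I-P)+(PDP-D)+2\tau Z\big).
\]
The matrix $A$ commutes with $H$. For $l\in I_j$, its eigenvalue on $u_l$ is
\begin{equation}\label{eq:A}
\lambda_l-E+\frac{\nu_l(\nu_l-\lambda_l)}E=(\nu_l-E)\Big(1+\frac{\nu_l-\lambda_l}E\Big)=(1+o(1))(\nu_l-E).
\end{equation}
Every other eigenvalue $\lambda$ of $H$ is at distance at least $\kappa/2$ from $E$, because $i\in I_{j+1}$. The corresponding eigenvalue of $A$ has the sign of $\lambda-E$ and has modulus at least $\kappa/3$.

Put $\Gamma:=(|A|+\eta)^{-1/2}$. These matrices do not depend on the $w_r$, and we use their base columns in Lemma~\ref{lem:round}. From \eqref{eq:A}, the separation of the $\nu_l$ and \eqref{eq:PPi}, we get
\[
\|\Gamma\|^2\le\frac1\eta,\qquad\|\Gamma\|_F^2\le C\Big(\frac1\eta+\frac N\kappa\Big),\qquad\|(I-P)\Gamma\|^2\le C\Big(\frac{N^{-1/7}}{\kappa^2\eta}+\frac1\kappa\Big).
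\]
Since $|E|\ge\kappa$, the three terms of $Y$ contribute to $\|\Gamma Y\Gamma\|$ at most
\begin{gather*}
C\big(N^{1/20-1/7+3\delta}+\tau N^{2\delta}\big),\qquad CN^{1/20-1/14},\\
CN^{4\delta}\Big(N^{1/20}R^{-1/2}+\big(\tau N^{1/20+11\delta}\big)^{1/2}+\tau N^{11\delta}\Big)\qquad[\text{by }\eqref{eq:round}],
\end{gather*}
respectively. As $\tau\le2N^{-1/6}$, all three tend to zero. Hence, as quadratic forms,
\[
-\tfrac12(|A|+\eta)\le Y\le\tfrac12(|A|+\eta).
\]
So, $A+Y$ is positive definite on the spectral subspace $\{A>\eta\}$ and negative definite on $\{A<-\eta\}$.

Suppose $\gamma_i>0$. For $E=\nu_i-2\eta$, at least $i$ eigenvalues of $A$ exceed $\eta$. For $E=\nu_i+2\eta$, all but at most $i-1$ of them are below $-\eta$. By the min--max principle, $|\lambda_i(H')-\nu_i|\le2\eta$. For $\gamma_i<0$, counting from the bottom gives the same bound. Since $\eta=o(N^{-3\delta}\tau_{j+1})$, the lemma follows.
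\end{proof}

\subsection{Exponential precision}
Lemma~\ref{lem:step} alone is not enough. The weights in Section~\ref{sec:model} are at least $2/k$, which is larger than $n^{-1/2}$, while we need errors below $1/n$. To obtain weaker couplings, we attach pendant paths to the base and act on their far ends, where the eigenvectors are exponentially small. We can afford only $o(N)$ paths. The next lemma shows that $2R$ paths still give independent control of the eigenvalues, since the effect is quadratic in the eigenvector.

\begin{lemma}\label{lem:ports}
Let $(p_i)$ be at most $N$ vectors in $\bbR^N$ with Gram matrix $I-\Omega$, where $\|\Omega\|\le N^{-1/8}$. One can find $W\in\{0,\pm1\}^{N\times2R}$ such that the vectors $v_i:=\sqrt{2/R}\,W^\top p_i$ satisfy $|v_i|^2=2+o(1)$ and have the following property. For any real numbers $e_i$, one can find a symmetric matrix $M$ with
\[
v_i^\top Mv_i=e_i\quad\text{for all } i,\qquad\|M\|\le N^{1/100}\max_i|e_i| .
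\]
\end{lemma}
\begin{proof}
Write $v_i=(a_i,a_i')$ with $a_i,a_i'\in\bbR^R$, and let $G,G'$ be the Gram matrices of $(a_i)$ and $(a_i')$. Choose the first $R$ columns of $W$ by Lemma~\ref{lem:round}, with $M=0$ and the matrices $\Gamma=p_i^\top$. Then
\[
G_{ii}=1+o(1),\qquad\|G\|\le CN^{13\delta}.
\]
Choose the last $R$ columns in the same way, so that $G'$ obeys the same bounds. This time, include in Lemma~\ref{lem:select} the additional function
\[
F(w)=2D_wGD_w,\qquad D_w:=\diag(\langle w,p_i\rangle).
\]
Its norm on the list is at most $CN^{15\delta}$. Its average over the list is within $N^{-1}$ of $G_0:=G\circ(I-\Omega)$, and its average over the chosen columns is $G\circ G'$. Therefore
\[
G\circ G'=G_0+G_1,\qquad\|G_1\|\le N^{-1/2+21\delta}.
\]

The diagonal entries of $G_0$ are $1+o(1)$. By the Cauchy--Schwarz inequality, the moduli of the other entries in any row sum to at most $\|G\|\|\Omega\|=o(1)$. So, $G_0^{-1}$ has norm at most $2$ on $\ell^\infty$, and $(G\circ G')^{-1}$ has norm at most $2$ on $\ell^2$. Hence the vector
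\[
x:=(G\circ G')^{-1}e=G_0^{-1}e-(G\circ G')^{-1}G_1G_0^{-1}e
\]
satisfies $\|x\|_\infty\le(2+4\sqrt N\|G_1\|)\|e\|_\infty\le N^{22\delta}\|e\|_\infty$. Now take
\[
M:=\frac12\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad Y:=\sum_lx_l\,a_l(a_l')^\top .
\]
Then $v_i^\top Mv_i=((G\circ G')x)_i=e_i$, and $\|Y\|\le\|x\|_\infty(\|G\|\|G'\|)^{1/2}\le CN^{35\delta}\|e\|_\infty$.
\end{proof}

\begin{proposition}\label{prop:tune}
There are a vertex set $V$ with $|V|\le N+N^{1-8\delta}$, weights $\varepsilon_v\ge N^{-101}$, and a set $I_*\subseteq I_0$ with $|I_*|\ge N-CN^{1-\delta}$, all depending only on $N$, with the following property. Suppose that the numbers $y_i$, $i\in I_0$, satisfy
\begin{equation}\label{eq:adm}
\Big|y_i-\gamma_i-\frac{\tau_0}{\gamma_i}\Big|\le N^{-1/2},\qquad y_i-y_l\ge\frac{l-i}N\quad\text{for } i<l .
\end{equation}
Then one can find a template $H$ on $V$ such that $|\lambda_i(H)-y_i|\le\exp(-N^\delta)$ for all $i\in I_*$.
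\end{proposition}
\begin{proof}
Let $j_1$ and $j_2$ be the first indices with $\tau_{j_1}\le N^{-15}$ and $\tau_{j_2}\le N^{-100}$. Then $j_2\le3001$. Put $I_*:=I_{j_2+1}$ and $L:=\lceil N^\delta\rceil+1$.

\textbf{Step 1: the first corrections.}
The density $\rho$ is at least a constant times $\sqrt\kappa$ near $\gamma_i$ for $i\in I_0$. So, Lemma~\ref{lem:base} gives $\lambda_i(T/\sqrt N)=\gamma_i+O(N^{-1/5}/\sqrt\kappa)$. By \eqref{eq:adm}, we also have $y_i-\tau_0/y_i=\gamma_i+O(N^{-1/4})$. Thus $T/\sqrt N$ satisfies $(\mathrm C_0)$. Apply Lemma~\ref{lem:step} for $j=0,\ldots,j_1-1$. Condition \eqref{eq:weak} holds here and in the rest of the proof, since the norms of all the couplings that we add sum to $O(N^{-1/12+7\delta})$.

\textbf{Step 2: the paths.}
Let $u_i^0$, $i\in I_{j_1}$, be the unit eigenvectors of the current template. By \eqref{eq:PPi}, Lemma~\ref{lem:ports} applies to $p_i=Pu_i^0$. Let $W$ and $v_i$ be as in that lemma, and put $b_i:=|v_i|^2/2=1+o(1)$.

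Fix a power of two $\varepsilon_*\in(\frac12N^{-40},N^{-40}]$. Add $2R$ paths, each consisting of $L+1$ vertices of weight $\varepsilon_*$ joined by edges of sign $+1$. Join the first vertex of the $r$-th path to the base according to the $r$-th column of $W$. The new vertices form layers $0,\ldots,L$ of size $2R$, and consecutive layers are coupled by $aI$, where $a:=\varepsilon_*/\sqrt N$. This perturbation has norm at most $N^{-19}$, which is much less than the error allowed in $(\mathrm C_{j_1})$.

For $1\le s\le L$, let $m_s$ be the integer with $\vartheta^sa^{-2m_s}\in(a^2,1]$. Let $\varepsilon'_s$ be the largest power of two not exceeding $\vartheta^sa^{-2m_s}$. Then $m_1=0$ and $m_{s+1}-m_s\in\{0,1\}$. Define
\[
c_{im}:=\sqrt{\frac{\varepsilon_*R}{2N}}\,\frac{a^m}{y_i^{m+1}},\qquad t_{is}:=\frac{\varepsilon_*\varepsilon'_sR}{N}\,\frac{c_{im_s}^2}{y_i}.
\]
Since $\kappa/2\le|y_i|\le2$, we have
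\begin{equation}\label{eq:t}
N^{-81}\le|t_{i1}|\le N^{-79},\qquad\frac\vartheta{10}\le\frac{t_{i,s+1}}{t_{is}}\le\frac{10\vartheta}{\kappa^2}.
\end{equation}

Condition $(\mathrm C_{j_1})$ still holds if the targets $y_i$ are replaced by $y_i-b_it_{i1}$. Apply Lemma~\ref{lem:step} with these targets for $j=j_1,\ldots,j_2-1$. The eigenvalues indexed by $I_*$ are then within $N^{-99}$ of $y_i-b_it_{i1}$. In particular, for $s=1$,
\begin{equation}\label{eq:inv}
|\lambda_i(H)+b_it_{is}-y_i|\le N^{-1/4}|t_{is}|\qquad\text{for } i\in I_* .
\end{equation}

For $s=1,\ldots,L-1$, we shall pass from $s$ to $s+1$ in \eqref{eq:inv} by attaching $R$ vertices of weight $\varepsilon_s'$ to the layer $m_s$. Each of these couplings has norm at most $N^{-19}$, whatever its signs are.

\textbf{Step 3: the eigenvectors along the paths.}
At any later stage, the total perturbation since the end of Step~1 has norm at most $N^{-7}$. Fix $i\in I_*$. It follows that $\lambda:=\lambda_i(H)=y_i+O(N^{-7})$, and that $\lambda$ is at distance at least $1/(2N)$ from the rest of the spectrum. So, with a suitable sign, its unit eigenvector $u$ satisfies $|u-u_i^0|\le CN^{-6}$.

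Let $\psi_m\in\bbR^{2R}$ be the restriction of $u$ to the layer $m$. Let $\Sigma_m$ be the sum of $BB^\top$ over the couplings attached so far to this layer. Eliminating the attached vertices, and then the layers from the far end, we get
\[
\psi_m=a(\lambda-U_m)^{-1}\psi_{m-1}\quad(m\ge1),\qquad\psi_0=\sqrt{\varepsilon_*/N}\,(\lambda-U_0)^{-1}W^\top Pu,
\]
where $U_L=\Sigma_L/\lambda$ and $U_m=\Sigma_m/\lambda+a^2(\lambda-U_{m+1})^{-1}$. By downward induction, $\|U_m\|\le N^{-30}$. Hence $(\lambda-U_m)^{-1}=y_i^{-1}(I+O(N^{-6}))$. There are at most $N$ such factors, and $\|W\|\le\sqrt{2RN}$. Therefore
\begin{equation}\label{eq:psi}
\psi_m=c_{im}\big(v_i+O(N^{-2})\big),
\end{equation}
where the error is in the Euclidean norm.

\textbf{Step 4: the fine corrections.}
Assume \eqref{eq:inv} for some $s<L$. For $i\in I_*$, put
\[
e_i:=N^\delta\,\frac{y_i-\lambda_i(H)-b_it_{is}-b_it_{i,s+1}}{t_{is}},
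\]
and put $e_i:=0$ for the other $i\in I_{j_1}$. By \eqref{eq:t} and \eqref{eq:inv}, $|e_i|\le CN^{-1/30+3\delta}$. So, Lemma~\ref{lem:ports} gives $M$ with $\|M\|\le1$ and $v_i^\top Mv_i=e_i$. Apply Lemma~\ref{lem:round} to this $M$ and the matrices $\Gamma=v_i^\top$, and attach the new vertices to the layer $m_s$ with the resulting signs. On this layer,
\[
\Sigma:=BB^\top=\frac{\varepsilon_*\varepsilon_s'R}N\Big(\frac12I+N^{-\delta}M+Z\Big),\qquad|v_i^\top Zv_i|\le N^{-2/5}.
\]

Let $\lambda$ and $u$ be as in Step~3, and put $E:=\lambda_i(H')=y_i+O(N^{-7})$. By \eqref{eq:schur}, the matrix $H-E+\Sigma/E$ is singular. Its compression to $u^\perp$ has an inverse of norm at most $CN$. So, its Schur complement at $u$ vanishes, which gives
\[
E-\lambda=\frac{u^\top\Sigma u}E+O\big(N\kappa^{-2}\|\Sigma\|^2|\psi_{m_s}|^2\big).
\]
Since $\|\Sigma\|\le\varepsilon_*\varepsilon_s'R\le N^{-39}$, the last term is $O(N^{-30}|t_{is}|)$. Now \eqref{eq:psi} leads to
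\[
E-\lambda=t_{is}\big(b_i+N^{-\delta}e_i+O(N^{-2/5})\big).
\]
By the choice of $e_i$ and \eqref{eq:t},
\[
|E+b_it_{i,s+1}-y_i|\le CN^{-2/5}|t_{is}|\le N^{-1/4}|t_{i,s+1}| .
\]
This is \eqref{eq:inv} for $s+1$. For $s=L$, we obtain $|\lambda_i(H)-y_i|\le2|t_{iL}|\le\exp(-N^\delta)$.

We have added $O(LR)\le N^{1-8\delta}$ vertices. Their number and their weights do not depend on the $y_i$, and all the weights are at least $N^{-101}$. This finishes the proof.
\end{proof}

All the computations above can be done with $N^{O(1)}$ binary digits. Indeed, the smallest quantities that must be resolved are of order $N^{-1}|t_{iL}|$, which exceeds $2^{-\sqrt N}$ by \eqref{eq:t}. In Lemma~\ref{lem:step}, an eigenbasis of any symmetric matrix within $2^{-N}$ of $H$ serves equally well, so multiple eigenvalues cause no difficulty. In Lemma~\ref{lem:select}, it is enough to minimize $\Phi_{s+1}$ up to a factor $1+1/N$.

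\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Choose a power of two $k$ such that $x:=n/k^2$ lies in $[\Delta^{-1/250},4\Delta^{-1/250})$. If $c$ is small enough, then $x$ is as large as we need. Apply Lemma~\ref{lem:base} to $x(1-2x^{-8\delta})$. The resulting $N$ satisfies
\[
(N+N^{1-8\delta})k^2\le n,\qquad\alpha:=\frac{k\sqrt N}{\sqrt n}=1-O(N^{-8\delta}).
\]
Also, $\Delta\le N^{-10}$, and $k\ge N^{104}$ because $n\ge1/\Delta$. Take $V$ and the weights from Proposition~\ref{prop:tune}. Then $h_v\ge N^3$, so the construction of Section~\ref{sec:model} applies, and at most $2k^2/N^2$ points are not free.

We now distribute the $\mu_r$ among the templates. Write $\overline F(t):=\musc([t,\infty))$. The hypothesis gives
\begin{equation}\label{eq:rank}
|\overline F(\mu_r)-r/n|\le2\Delta\qquad\text{for all } r .
\end{equation}
For $i\in I_0$, let $r_i$ be an integer within distance one of $n\overline F(\alpha(\gamma_i+\tau_0/\gamma_i))$. On $\kappa\le|t|\le2-\kappa$, the map $t\mapsto\alpha(t+\tau_0/t)$ moves points by $O(N^{-8\delta})$ and has derivative $1+O(N^{-8\delta})$. Near this set, $|\rho'/\rho|\le C/\kappa$. Hence
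\begin{equation}\label{eq:r}
r_{i+1}-r_i=\big(1+O(N^{-7\delta})\big)\frac nN\qquad\text{when } i,i+1\in I_0 .
\end{equation}
Similarly, if $i<l$ are the indices of $I_0$ on the two sides of the gap at zero, then $r_l-r_i=(1+o(1))(l-i)n/N$.

Identify $\bbF_k^2$ with $\{1,\ldots,k^2\}$, and let $\cZ$ be the set of free points $z\le(1-N^{-\delta})k^2$. Since $k^2\le n/N$, the indices $r_i+z$, for $i\in I_0$ and $z\in\cZ$, are distinct elements of $[n]$. Put
\[
y_i(z):=\mu_{r_i+z}/\alpha .
\]
By \eqref{eq:rank}, we have $|y_i(z)-\gamma_i-\tau_0/\gamma_i|\le C/(N\sqrt\kappa)$. By \eqref{eq:rank}, \eqref{eq:r} and $\rho\le1/\pi$, we have $y_i(z)-y_l(z)\ge(l-i)/N$ for $i<l$. Thus \eqref{eq:adm} holds, and Proposition~\ref{prop:tune} gives a template $H(z)$ for each $z\in\cZ$.

Let $S$ be the sign matrix built from these templates. By \eqref{eq:lift}, the numbers $\alpha\lambda_i(H(z))$, for $i\in I_*$ and $z\in\cZ$, are eigenvalues of $S/\sqrt n$. They have orthonormal eigenvectors orthogonal to the all-ones vector, and
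\[
|\alpha\lambda_i(H(z))-\mu_{r_i+z}|\le\exp(-N^\delta).
\]
Their number is $|I_*||\cZ|\ge(1-CN^{-\delta})n$. Since $N\asymp\Delta^{-1/250}$, both bounds of the theorem hold for small enough $c$.

To compute an entry of $S$, we locate the two cells, intersect them, and test whether the intersection is a point $z\in\cZ$. If so, we read the numbers $y_i(z)$ to $N^{O(1)}$ digits and compute $H(z)$. It remains to evaluate two entries of Sylvester--Hadamard matrices, which are given by binary inner products. The field $\bbF_k$ can be constructed deterministically in time $(\log k)^{O(1)}$ \cite{Sho}. So, the total time is $(N\log n)^{O(1)}$. This finishes the proof of Theorem~\ref{thm:inverse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
We first approximate $\Xi$ by periodic configurations. For an integer $m$, round the points of $\Xi$ in $[0,m)$ down to multiples of $1/m$. This gives a law on a countable set of configurations, with $m$ points on average. Approximate it by a finitely supported law with rational probabilities, within $1/m$ both in total variation and in the mean number of points. Concatenate its configurations with the corresponding frequencies, extend periodically, and dilate by a factor $1+O(m^{-2})$ to make the density exactly one.

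Call the result $\omega_m$, and let the integer $\ell_m$ be its period. After a uniform shift, a bounded window lies inside one of the pieces with probability tending to one. Since $\Xi$ is stationary, the uniformly shifted $\omega_m$ converges in distribution to $\Xi$.

Choose $m=m(n)\to\infty$ so slowly that $\ell_m\le\log n$. If $\Xi$ is computable, an algorithm can list one period of each of $\omega_1,\omega_2,\ldots$ in turn. In that case, we run it for $\log n$ steps and use its last complete output.

Let $x_1\le\cdots\le x_n$ be the first $n$ nonnegative points of $\omega_m$. Let $F$ be the distribution function of $\musc$ on $[-2,2]$, and put
\[
\mu_{n+1-i}:=F^{-1}(\min\{x_i/n,1\}).
\]
These numbers are within $O(\log n/n)$ of $\musc$ in $\dK$. In the computable case, any polylogarithmic number of digits of any $\mu_i$ can be computed in polylogarithmic time. For large $n$, let $S_n$ be given by Theorem~\ref{thm:inverse} with $\Delta=1/\lceil(\log n)^{2/c}\rceil$. Then the claim on the running time holds. Moreover, all but $o(n)$ eigenvalues of $S_n/\sqrt n$ are paired with all but $o(n)$ of the $\mu_i$, with errors at most $\exp(-\log^2n)=o(1/n)$. In particular, the ESD converges to $\musc$.

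Let $E$ be uniform on a compact subinterval of $(-2,2)$. For fixed $K$, the probability that $E$ is within $K/n$ of an unpaired eigenvalue or an unpaired $\mu_i$ tends to zero. Also, if $|\mu_{n+1-i}-E|\le K/n$, then
\[
n\rho(E)(\mu_{n+1-i}-E)=x_i-nF(E)+o(1).
\]
Finally, $nF(E)$ modulo $\ell_m$ is asymptotically uniform in total variation, because $F(E)$ has a fixed density and $\ell_m=o(n)$. Hence $S_n/\sqrt n$ has local statistics $\Xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Notice that
\[
\frac{2X_n}{\xi_1-\xi_2}=S_n+\frac{\xi_1+\xi_2}{\xi_1-\xi_2}\,\mathbf 1\mathbf 1^\top .
\]
The eigenvectors given by Theorem~\ref{thm:inverse} are orthogonal to $\mathbf 1$. So, they are eigenvectors of this matrix with the same eigenvalues, and the preceding proof applies without change. Since the diagonal entries of $S_n$ are $+1$, the choice $(\xi_1,\xi_2)=(0,1)$ gives a graph without loops.
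\end{proof}

\end{document}
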